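# Optimal Decay of the Safety Margin in Output Regulation of Hyperbolic PDE-ODE Systems with Actuator Dynamics and Bounded Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstic regulate the distal output of a $2\times2$ hyperbolic PDE-ODE system on the safe side of a barrier, with a margin that decays exponentially. Their input acts directly on the PDE boundary. This paper determines how fast the margin can decay when a bounded input acts through an actuator of order $m\ge1$ and the initial waves are only known to be bounded. Let $n$ be the order of the distal ODE and $\rho\ne0$ the product of the boundary reflections.

1. If $|\rho|<1$, the optimal worst-case clearance after $N$ round trips has order $|\rho|^{(1+n/m)N}$. The lower bound has an explicit constant, which is sharp when the lumped states initially contribute nothing to the boundary conditions.
2. If $|\rho|=1$ and $m=1$, the optimal order is $N^{-n}$, provided the thrust reserve exceeds a threshold.
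3. If $|\rho|>1$, Lipschitz initial profiles that violate the distal boundary condition make the tracking error unbounded under every bounded input. Safety also fails unless the plant has a real mode growing at least as fast as the reflected waves.

The lower bounds hold even if the input is chosen with full knowledge of the initial state. For an exact model and a noise-free error measurement, the optimal orders are attained by linear time-invariant feedback plus a margin signal. The results are applied to UAV delivery with the vehicle mass included.

## 1 Introduction

### 1.1 Output Regulation of Hyperbolic PDEs with Actuator Dynamics

Backstepping controllers for $2\times2$ hyperbolic systems usually cancel the wave reflected at the actuated boundary. Doing so through an actuator ODE involves derivatives of that wave [1]. Likewise, exponential stabilization of a cable through a tip mass uses higher-order feedback [2], because compact feedback does not suffice [3].

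The strictly proper designs for stabilization [4,5] and output regulation [6] assume $|\rho|<1$ and use a fixed low-pass filter; see [7] for a recent analysis of such filters. A fixed filter leaves the high-frequency chain of poles in place, so the decay it can certify is at best $|\rho|^N$. These works do not determine how fast a bounded input can make the regulated output converge.

### 1.2 Safe Control

Building on nonovershooting control [8] and control barrier functions [9], Wang and Krstic [10] introduced safe output regulation for hyperbolic PDE-ODE systems. From pointwise bounds on the initial state, they construct an exponentially decaying margin that covers the estimation error. Later work treats data-driven safe regulation with input delay [11] and safety of the motor angle in a flexible transmission [12].

Remark 2 of [10] points to an extension to actuator dynamics, while the UAV example there neglects the vehicle's mass. We ask what any such extension can achieve with bounded thrust.

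### 1.3 Main Contributions

1. We bound the clearance from below over all control policies, for initial sets of the kind used in [10]. For $|\rho|<1$, the constant is expressed through Favard's constants.
2. For $|\rho|<1$, we construct an error-feedback regulator of the optimal order. Its exponent is $1+n/m$ times the limit of fixed-filter designs, and it keeps the prescribed rescue time of [10]. It also attains the optimal order for $|\rho|=1$, $m=1$, a case excluded in [4–6].
3. For the parameters and initial profiles simulated in [10], we show that no bounded thrust is safe once the UAV has positive mass.

Several tools are classical. The reduction to one delay equation is a flatness parametrization, as in [13]. The feedback has the structure of internal model control [14]. The link between Kolmogorov's inequality and the approximation of one smoothness class by another comes from work of Korneichuk, Stechkin and Arestov [15,16].

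### 1.4 Notation

- $D=d/dt$, $\|\cdot\|_p$ is the $L^p$ norm, and $\operatorname{osc}=\sup-\inf$.
- Signals are extended by zero to $t<0$. A convolution operator is identified with its kernel, so $1$ also denotes the Dirac mass. Operators act on distributions whose support is bounded on the left, and they commute.
- The constant $c$ may change from line to line. It never depends on time, on the indices $k,N$, or on the initial datum in the set $\mathcal D$ defined below.

## 2 Problem Formulation

### 2.1 Plant

We consider the plant of [10], driven through an actuator:

$$\dot Y=AY+Bw(0,t)+G_1v,\tag{1}$$

$$z_t=-q_1z_x+d_1(x)w+G_2(x)v,\qquad w_t=q_2w_x+d_2(x)z+G_3(x)v,\tag{2}$$

$$z(0,t)=pw(0,t)+CY+G_4v,\qquad w(1,t)=qz(1,t)+G_5v+U,\tag{3}$$

$$D^mU=\sum_{j<m}\alpha_jD^jU+\alpha z(1,t)+G_6v+F.\tag{4}$$

Here $x\in[0,1]$, $Y=(y_1,\dots,y_n)^\top$, $m\ge1$ and $q_1,q_2>0$. The input $F$ is called the thrust. The functions $d_1,d_2$ are smooth, and $G_2,G_3$ are continuous. The ODE is in strict-feedback form: $a_{i,i+1}=1$, $a_{ij}=0$ for $j>i+1$, and $B=(0,\dots,0,b)^\top$ with $b>0$.

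Set
$$\rho=pq\neq0,\qquad \tau_i=1/q_i,\qquad \tau=\tau_1+\tau_2,\qquad \ell=n+m.$$
Let $T$ be the delay by the round-trip time $\tau$, and let $X=(U,\dots,D^{m-1}U)$. Solutions are understood along characteristics, with initial profiles $z_0,w_0\in L^\infty(0,1)$ and locally bounded $F$.

### 2.2 Exogenous signal model

The disturbances and the reference are generated by $\dot v=Sv$, where $S$ is diagonalizable with imaginary spectrum. The tracking error is $e=y_1-P_rv$.

There is a solution, linear in $v$, with $e\equiv0$. Indeed, starting from $y_1=P_rv$, the rows of (1) give $Y$ and $w(0,\cdot)$, and (3) gives $z(0,\cdot)$. Then (2) is a linear initial value problem in $x$, and (3), (4) give $U$ and $F$. We denote this steady-state thrust by $F_*(t)$.

### 2.3 Control objective

**Assumption 1.** The barrier is $h(t)=e(t)-\zeta(t)$, where $\zeta\in C^\ell[0,\infty)$ is known and $D^j\zeta(t)\to0$ for $0\le j\le\ell$. Safety means $h\ge0$.

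**Assumption 2.** The initial datum lies in the set $\mathcal D$ given by
$$\|w_0\|_\infty\le R,\qquad \|qz_0\|_\infty\le R,\qquad (Y(0),X(0),v(0))\in\mathcal B,$$
where $R>0$ and $\mathcal B$ is nonempty and compact.

The initial contributions of the lumped states to (3) are measured by
$$J_1=U(0)+G_5v(0),\qquad J_2=q\,(CY(0)+G_4v(0)).$$
We put $R_+=R+\max_{\mathcal B}(|J_1|+|J_2|)$.

**Definition 1.** A *policy* is any assignment of an input $F$ to each datum in $\mathcal D$. It is *admissible with reserve* $\bar F>0$ if:

- the input and the states are bounded, uniformly over $\mathcal D$ and $t\ge0$;
- $\lim_{t\to\infty}\sup_{\mathcal D}\|F-F_*\|_{L^\infty(t,\infty)}\le\bar F$;
- $h\ge0$ after some time common to all data.

Its *clearance* after $N$ round trips is
$$\bar h_N=\sup_{\mathcal D}\ \sup_{t\ge\tau_2+N\tau}h(t).$$

Every well-posed state or output feedback defines a policy. A hard limit $|F|\le F_{\max}$ gives the reserve $F_{\max}+\sup|F_*|$.

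**Definition 2.** A datum is *mismatched* if $z_0,w_0$ are Lipschitz and
$$J_0:=z_0(0)-pw_0(0)-CY(0)-G_4v(0)\ne0.$$

Let $\varphi_j$ be the $j$-th periodic zero-mean primitive of $\operatorname{sgn}\sin t$. The numbers $K_j=\|\varphi_j\|_\infty$ are Favard's constants, with $K_1=\pi/2$, $K_2=\pi^2/8$ and $K_3=\pi^3/24$. Define
$$\mathcal C_{n,m}=2\max_{s>0}\,(K_ns^n-K_\ell s^\ell)=\frac{2mK_n}{\ell}\Big(\frac{nK_n}{\ell K_\ell}\Big)^{n/m}.\tag{5}$$
For example, $\mathcal C_{1,1}=1$ and $\mathcal C_{2,1}=1/3$. The objective is to minimize the clearance, which will be compared with
$$h_N^*(R)=\mathcal C_{n,m}\,bR\,|\rho|^N\Big(\frac{R}{\bar F\,\Sigma_N}\Big)^{n/m},\qquad \Sigma_N=\sum_{j=1}^N|\rho|^{-j}.\tag{6}$$

We use two classical inequalities [15]. The Bohr–Favard inequality states that
$$\|f\|_\infty\le K_\ell\|D^\ell f\|_\infty\quad\text{for $2\pi$-periodic $f$ with zero mean.}\tag{7}$$
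Kolmogorov's inequality states that, for $f$ and $D^\ell f$ bounded on $\mathbb R$,
$$\|D^mf\|_\infty\le K_nK_\ell^{-n/\ell}\,\|f\|_\infty^{n/\ell}\,\|D^\ell f\|_\infty^{m/\ell}.\tag{8}$$

## 3 Lower Bounds on the Clearance

We use three transformations. The first reduces the plant to a scalar equation for $e$. The second collects the effect of the initial datum in a compactly supported term. The third isolates the echoes of that term, which a bounded thrust can change only by a smoother signal.

### 3.1 First transformation

Define
$$\xi_0(t)=\begin{cases}w_0(q_2t),&0<t<\tau_2,\\ qz_0(q_1(\tau-t))+J_1,&\tau_2<t<\tau,\\ \rho w_0(q_2(t-\tau))+J_1+J_2,&\tau<t<\tau+\tau_2.\end{cases}\tag{9}$$

**Lemma 1.** *There is an operator*
$$\Delta=P_0(D)-P_1(D)T+\kappa,$$
*where $P_0,P_1$ are polynomials of degree $\ell$ with leading coefficients $1$ and $\rho$, and $\kappa$ is a bounded kernel supported in $[0,\tau]$, with the following properties.*

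*a) Every solution satisfies $e\in W^{n,\infty}_{\rm loc}[0,\infty)$ and*
$$\Delta e(t)=b\,(F-F_*)(t-\tau_2),\qquad t>\tau.\tag{10}$$
*For the zero datum, (10) holds on $\mathbb R$, and $e=0$ for $t\le\tau_2$.*

*b) For uniformly bounded inputs, the states are uniformly bounded if and only if $e$ is uniformly bounded in $W^{n,\infty}(0,\infty)$.*

*c) For $F=0$, the function $D^ne-b\xi_0$ is bounded in $W^{1,\infty}(0,\tau+\tau_2)$, uniformly over $\mathcal D$.*

The proof is in the Appendix.

We have $P_0^{-1}\Delta=1+P_0^{-1}\kappa-P_0^{-1}P_1T$. The last two terms are causal measures whose norms with weight $e^{-st}$ tend to zero as $s\to+\infty$. A Neumann series therefore shows that $\Delta$ has a causal inverse, equal to $P_0^{-1}$ times a measure of at most exponential growth. In particular, $\Delta^{-1}$ maps bounded causal signals continuously into $W^{\ell,\infty}_{\rm loc}$.

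### 3.2 Second transformation

Fix a smooth nondecreasing $\chi$ with $\chi=0$ for $t\le\tau_2/4$ and $\chi=1$ for $t\ge\tau_2/2$. Put
$$\psi=\chi-T\chi,\qquad \xi=\psi\,\xi_0.$$
The function $\psi\geq0$ is supported in $[\tau_2/4,\tau+\tau_2/2]$ and equals $1$ on $[\tau_2/2,\tau+\tau_2/4]$. Its translates by multiples of $\tau$ sum to $1$. If $|\rho|\le1$, then $|\xi|\le R_+\psi$.

Choose a real kernel $\Pi\in C_c^\infty(\tau,2\tau)$ whose Laplace transform equals $1$ on the spectrum of $S$. This is possible because distinct exponentials are linearly independent. Define
$$\nu=\Delta(\chi e)-bF(\cdot-\tau_2),\qquad \iota=(1-\Pi)\nu,\qquad \beta=bF(\cdot-\tau_2)+\Pi\nu,\tag{11}$$
so that $\Delta(\chi e)=\iota+\beta$.

**Lemma 2.** *The signals $\nu$ and $\iota$ do not depend on $F$. The function $\Pi\nu$ is uniformly bounded, and $\beta(t)=b(F-F_*)(t-\tau_2)$ for $t\ge4\tau$. Moreover, $\iota$ is supported in $[0,4\tau)$ and*
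$$\iota=bD^m\xi+\sum_{j<m}D^j\iota_j,\tag{12}$$
*where the $\iota_j$ are uniformly bounded and supported in a fixed compact interval.*

*Proof.* Let $e^0$ be the error for $F=0$. By linearity and Lemma 1a, $\nu=\Delta(\chi e^0)$. For $t>\tau+\tau_2/2$ this equals $-bF_*(t-\tau_2)$, a signal that $\Pi$ reproduces. This proves everything except (12).

On $(-\infty,\tau+\tau_2)$, Lemma 1c shows that $D^n(\chi e^0)-b\chi\xi_0$ is Lipschitz. On the same interval, (9) gives
$$(1-\rho T)(\chi\xi_0)=\xi+(J_1+J_2)\,T\chi.$$
Hence the principal part $D^\ell(1-\rho T)(\chi e^0)$ of $\nu$ equals $bD^m\xi$ plus the $(m-1)$-th derivative of a bounded function. The other terms of $\nu$ contain at most $m-1$ derivatives of bounded functions.

For $t>\tau+\tau_2/2$, $\nu$ is smooth and $\xi=0$. Also, $\Pi\nu$ is smooth everywhere. A partition of unity gives (12). ∎

### 3.3 Third transformation

In this subsection, either $|\rho|<1$, or $|\rho|=1$ and $m=1$.

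Let $\tau'=\tau_2+\tau_1/3$. Let $E$ be the kernel of $\Delta^{-1}$ multiplied by a smooth cutoff that equals $1$ for $t\le\tau'$ and $0$ for $t\ge\tau-\tau_1/3$.

If $|\rho|<1$, take a small $\epsilon_0>0$, to be fixed below. The kernel of $\rho^{-1}P_1P_0^{-1}-1$ is smooth on $[0,\infty)$. Multiply it by a smooth cutoff equal to $1$ near $0$, to obtain $\vartheta$ supported in $[0,\epsilon_0]$ with $\|\vartheta\|_1\le\epsilon_0$. Set
$$\Theta=1+\vartheta,\qquad \gamma_k=(k+1)(1+\epsilon_0)^k.$$
If $|\rho|=1$, set $\Theta=1$, $\gamma_k=1$ and $\epsilon_0=0$. In both cases define
$$Z=\rho\,\Theta T,\qquad \Xi=\Delta E-(1-Z),\qquad \omega=E\iota.\tag{13}$$
The operator $Z$ describes one round trip of a high-frequency wave.

**Lemma 3.** *The kernel $\Xi$ has compact support in $[\tau',\infty)$, and $\|\Xi\iota\|_\infty\le c$. For $k\ge0$,*
$$\Theta^kD^n\omega=b\xi+L_k,\qquad \Theta^k\iota=bD^m\xi+\sum_{j<m}D^j\iota_{j,k},\tag{14}$$
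*where $L_k$ and $\iota_{j,k}$ are supported in $[-c,c+k\epsilon_0]$, and $\|L_k\|_{W^{1,\infty}}+\|\iota_{j,k}\|_\infty\le c\gamma_k$.*

*Proof.* On $(-\infty,\tau')$ we have $\Delta E=1$ and $Z=0$, which gives the support of $\Xi$.

On $(-\infty,\tau)$ we have $P_0\Delta^{-1}=1-\kappa\Delta^{-1}$, and $\kappa\Delta^{-1}\in W^{\ell,\infty}$ there. Thus the kernel $\Delta^{-1}$ belongs to $W^{2\ell,\infty}$ where the cutoff varies. It follows that $P_0E-1\in W^{\ell,\infty}$. Consequently $D^jE$ for $j\le\ell$, and $D(D^\ell E-1)$, are finite measures.

Next,
$$\Xi=(P_0E-1)(1-Z)+\big((\rho P_0\Theta-P_1)T+\kappa\big)E.$$
If $|\rho|<1$, the kernel $\rho P_0\Theta-P_1$ is smooth. If $|\rho|=1$, it is a differential operator of order at most $\ell-1=n$. In both cases $D^j\Xi$ is a finite measure for $j\le m$, so (12) bounds $\Xi\iota$.

Applying $D^nE$ to (12) gives (14) for $k=0$. For general $k$, use $\Theta^k-1=\vartheta\sum_{j<k}\Theta^j$ and the fact that $D\vartheta$ is a finite measure. ∎

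We will sum such terms as follows. Let $f_k$ be supported in $[-c,c+k\epsilon_0]$. Only indices with $(t-c)/(\tau+\epsilon_0)\le k\le(t+c)/\tau$ contribute to $\sum_kT^kf_k(t)$. For $|\rho|<1$, we can therefore fix $\epsilon_0$ so small that, for each $a\in\{1/m,\ 1,\ 1+(n+1)/m\}$,
$$\|f_k\|_\infty\le c\gamma_k|\rho|^{ak}\ \text{ for all }k\quad\Longrightarrow\quad\Big|\sum_kT^kf_k(t)\Big|\le c\,|\rho|^{(a-\frac1{2m})t/\tau}.\tag{15}$$
For $|\rho|=1$, the number of contributing terms is bounded.

### 3.4 Result for arbitrary policies

Let $I_N=[\tau_2+N\tau,\ \tau_2+(N+1)\tau]$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*1) If $|\rho|<1$, every admissible policy with reserve $\bar F$ satisfies*
$$\liminf_{N\to\infty}\ \bar h_N/h_N^*(R)\ge1.$$

*2) If $|\rho|=1$ and $m=1$, every admissible policy satisfies $\liminf_N N^n\,\bar h_N>0$.*

*3) In either of these cases, every solution with a mismatched datum, bounded input and bounded states satisfies*
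$$\liminf_{N\to\infty}\ |\rho|^{-N}\,\Sigma_N^{n/m}\operatorname*{osc}_{I_N}h>0.$$

*4) If $|\rho|>1$, then $e$ is unbounded for every mismatched datum and every bounded input. If, in addition, the plant with $F=0$, $v=0$ has no nonzero mode $e^{st}$ with real $s\ge\tau^{-1}\ln|\rho|$, then $\liminf_{t\to\infty}h(t)=-\infty$.*

*Proof.* Steps 1–4 prove parts 1)–3). In part 1) we may assume $\bar h_N\to0$, since otherwise the claim is immediate. Then $e\to0$ uniformly over $\mathcal D$.

**Step 1: the part that the thrust can change.** Put
$$e^\circ=\sum_{k\ge0}Z^k\omega,\qquad g=\chi e-e^\circ.$$
By (11) and (13),
$$\Delta g=\beta-\sum_{k\ge0}Z^k\,\Xi\iota.\tag{16}$$
The right side is uniformly bounded. Hence $\Gamma_k=\sup\|D^\ell g\|_{L^\infty(I_k)}$ is finite, where the supremum is over the solutions under consideration.

For any $\epsilon>0$, interpolation on an interval of fixed length bounds the derivatives of $g$ of order below $\ell$ by $\epsilon\|D^\ell g\|_\infty+c_\epsilon\|g\|_\infty$. The form of $\Delta$ then gives
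$$\Gamma_k\le|\rho|\Gamma_{k-1}+\sup\|\Delta g\|_{L^\infty(I_k)}+\epsilon(\Gamma_k+\Gamma_{k-1})+c_\epsilon\sup\|g\|_{L^\infty(I_{k-1}\cup I_k)}.\tag{17}$$

Suppose $|\rho|<1$. By (15), both $e^\circ$ and the sum in (16) tend to zero uniformly. In part 1), (17) yields $\limsup\Gamma_k\le b\bar F/(1-|\rho|)$ after letting $\epsilon\to0$. In part 3), it shows that $\Gamma_k$ is bounded.

Suppose $|\rho|=1$ and $m=1$. By Lemmas 1b and 3, $g$ is bounded in $W^{\ell-1,\infty}$. So (16) gives $\Gamma_k\le\Gamma_{k-1}+c$.

In all cases, therefore,
$$\Gamma_N\le(1+o(1))\,bF'\,|\rho|^N\Sigma_N\tag{18}$$
for some finite $F'>0$, with $F'=\bar F$ in part 1). The same bound holds with $g-\zeta$ in place of $g$.

**Step 2: rescaling.** For $\tau_2<t<\tau+\tau_2/4$, (14) gives
$$D^nh(t+N\tau)=b\rho^N\xi_0(t)+\Lambda_N(t)+D^n(g-\zeta)(t+N\tau),\tag{19}$$
where $\Lambda_N(t)=\sum_k\rho^kL_k(t+(N-k)\tau)$. By (15), or directly if $|\rho|=1$,
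$$\|D\Lambda_N\|_\infty=o\big(|\rho|^N\Sigma_N^{1/m}\big).\tag{20}$$

Fix $t_*\in(\tau_2,\tau]$ and $\lambda>0$, and put $\delta_N=\lambda\Sigma_N^{-1/m}$. For a datum that may depend on $N$, define
$$f_N(\theta)=\frac{h(t_*+N\tau+\delta_N\theta)-h(t_*+N\tau)}{b\rho^N\delta_N^n}$$
on the set where $\tau_2<t_*+\delta_N\theta<\tau+\tau_2/4$. These sets exhaust $\mathbb R$.

Suppose that $\xi_0(t_*+\delta_N\theta)$, up to an additive constant, converges in $L^1_{\rm loc}$ to $D^nf^\circ(\theta)$. Integrate (19) $n$ times and use (18) and (20). This gives $f_N=f^\circ+g_N+o(1)$ locally uniformly, with $|D^\ell g_N|\le F'\lambda^m+o(1)$. All polynomials of degree at most $n<\ell$ have been absorbed in $g_N$.

Suppose also that $\operatorname{osc}f_N\to V<\infty$ along a subsequence. Then $g_N$ is locally bounded along it. Interpolation and the Arzelà–Ascoli theorem give a limit $g_\infty$ with
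$$|D^\ell g_\infty|\le F'\lambda^m,\qquad \operatorname*{osc}_{\mathbb R}\,(f^\circ+g_\infty)\le V.\tag{21}$$

**Step 3: parts 1) and 2).** Take $t_*=\tau_2+\tau_1/2$, any point of $\mathcal B$, $w_0=0$, and
$$qz_0(q_1(\tau-t))=R\operatorname{sgn}\sin\big((t-t_*)/\delta_N\big).$$
This datum is in $\mathcal D$, and $f^\circ=R\varphi_n$. After adding a constant to $g_\infty$, we have $|R\varphi_n+g_\infty|\le V/2$.

The averages $J^{-1}\sum_{j<J}(-1)^jg_\infty(\cdot+j\pi)$ have a subsequential limit $\bar g$ with $\bar g(\theta+\pi)=-\bar g(\theta)$. Since $\varphi_n$ has the same antiperiodicity, $\bar g$ satisfies both bounds that $g_\infty$ does. By (7), $\|\bar g\|_\infty\le K_\ell F'\lambda^m$, so
$$V/2\ge RK_n-K_\ell F'\lambda^m.$$

For large $N$, safety gives $\operatorname{osc}f_N\le\bar h_N/(b|\rho|^N\delta_N^n)$. Hence
$$\liminf_N\frac{\bar h_N}{b|\rho|^N\Sigma_N^{-n/m}}\ge2\big(RK_n\lambda^n-F'K_\ell\lambda^\ell\big).$$
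By (5), the maximum of the right side over $\lambda$ is $\mathcal C_{n,m}R(R/F')^{n/m}$. This proves 1) and 2).

**Step 4: part 3).** Take $t_*=\tau$ and $\lambda=1$. The function $\xi_0$ has the jump $-qJ_0$ at $\tau$, so $f^\circ=-qJ_0\max(\theta,0)^n/n!$. If the claim failed, (21) would hold with $V=0$. This is impossible, because $g_\infty\in C^n$ and $f^\circ\notin C^n$.

**Step 5: part 4).** Let $\sigma=\tau^{-1}\ln|\rho|$, and let hats denote Laplace transforms. Suppose that $\int_0^\infty|e(t)|\exp(-s_0t)\,dt<\infty$ for some $s_0\in(0,\sigma)$. Then
$$\hat\Delta\,\widehat{\chi e}=\hat\iota+\hat\beta\qquad\text{for }\operatorname{Re}s>s_0.$$
In vertical strips, $s^{-\ell}\hat\Delta(s)=1-\rho e^{-\tau s}+O(1/|s|)$. By Rouché's theorem, $\hat\Delta$ has zeros $s_k=(\log\rho+2\pi ik)/\tau+o(1)$. Since $\beta$ is bounded, the Riemann–Lebesgue lemma gives $\hat\iota(s_k)=-\hat\beta(s_k)\to0$.

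The function $\xi$ is Lipschitz except for a jump $J'$ at $\tau_2$ and the jump $-qJ_0$ at $\tau$. By (12) and the same lemma,
$$s_k^{1-m}\,\hat\iota(s_k)=b\big(J'e^{-\tau_2s_k}-qJ_0/\rho\big)+o(1).$$
So $J'e^{-\tau_2s_k}$ has a nonzero limit. But the ratio of its consecutive terms tends to $e^{-2\pi i\tau_2/\tau}\ne1$, a contradiction. The integral thus diverges for every $s_0<\sigma$, and $e$ is unbounded.

Finally, suppose that $h$ is bounded below. Then $\chi e+c\ge0$ on $[0,\infty)$ for some $c$. This function grows at most exponentially, so its abscissa of convergence $\sigma_c$ is finite, and $\sigma_c\ge\sigma$ by the above.

Landau's theorem [17, Ch. II, §5] states that the Laplace transform of a nonnegative function is singular at the real point of its finite abscissa of convergence. Here the transform is $(\hat\iota+\hat\beta)/\hat\Delta+c/s$, so $\hat\Delta(\sigma_c)=0$. Starting from $y_1=e^{\sigma_ct}$ and $v=0$, the construction of Section 2.2 gives a mode, and (10) shows that its input is zero. This contradicts the hypothesis. ∎

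**Remark 1.** Parts 1) and 2) do not rely on discontinuous data. In Step 3, the square wave can be replaced by smooth profiles bounded by $R$ whose rescalings converge to it in $L^1_{\rm loc}$.

## 4 Error-Feedback Safe Control Design

Throughout this section, either $|\rho|<1$, or $|\rho|=1$ and $m=1$. The regulator cancels a low-pass filtered copy of each echo. The bandwidth increases from one echo to the next, as fast as the thrust reserve allows.

### 4.1 Filter design

**Lemma 4.** *For every $\epsilon\in(0,1)$ there are a compactly supported $\Omega'\in L^1$ and $\Omega''\in C_c^\infty$ such that $\Omega=\Omega'-\Omega''$ and $\phi=1-D^n\Omega$ satisfy*
$$\phi\in C_c^\infty,\qquad \int\Omega=0,\qquad \|D^m\phi\|_1\le1+2\epsilon,$$
$$\|\Omega'\|_1\le(1+\epsilon)\,\mathcal C_{n,m}/2,\qquad \|D^\ell\Omega''\|_1\le\epsilon.$$

Here the primes are labels, not derivatives.

*Proof.* Put $c_*=\mathcal C_{n,m}/2$. If $\|D^\ell f\|_\infty=1$ and $\|f\|_\infty=K_\ell s^\ell$, then (8) and (5) give $\|D^mf\|_\infty\le K_ns^n\le K_\ell s^\ell+c_*$. By homogeneity,
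$$\|D^mf\|_\infty\le\|f\|_\infty+c_*\|D^\ell f\|_\infty.\tag{22}$$

Let $\Omega_0$ be the kernel of $D^{-n}$ times a smooth compactly supported cutoff equal to $1$ near $0$. Then $\phi_0=1-D^n\Omega_0\in C_c^\infty$. Equip $L^1\times L^1$ with the norm $\max(\|\cdot\|_1,\|\cdot\|_1/c_*)$, and consider the subspace $\{(-D^\ell\varsigma,\varsigma):\varsigma\in C_c^\infty\}$.

By the Hahn–Banach theorem, the distance from $(D^m\phi_0,\Omega_0)$ to this subspace is the supremum of
$$(D^m\phi_0*f)(0)+(\Omega_0*f_1)(0)$$
over the pairs $f,f_1\in L^\infty$ that annihilate the subspace and satisfy $\|f\|_\infty+c_*\|f_1\|_\infty\le1$. Annihilation means $f_1=D^\ell f$. The displayed quantity is then $D^mf(0)$, which is at most $1$ by (22).

Hence some $\Omega'=\Omega_0+\varsigma$ satisfies $\|\Omega'\|_1\le(1+\epsilon)c_*$ and $\|D^m(1-D^n\Omega')\|_1\le1+\epsilon$. Take for $\Omega''$ a sufficiently wide bump with the same integral as $\Omega'$. ∎

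### 4.2 Selection of design parameters

Fix $\epsilon\in(0,1)$, with $\epsilon=1/2$ if $|\rho|=1$, and set
$$F_1=\frac{(1-\epsilon)\bar F}{(1+\epsilon)(1+2\epsilon)},\qquad \eta_k=\Big(\frac{R_+}{F_1\Sigma_k}\Big)^{1/m}.$$
Choose $N_1\ge6$ so large that the kernels of Lemma 4, dilated by $\eta_{N_1}$, are supported in $[-\tau_1/3,\tau_1/3]$. Let $N_{i+1}$ be the least integer with $\Sigma_{N_{i+1}}\ge\Sigma_{N_i}/\epsilon$. The ratios $\Sigma_{N_{i+1}}/\Sigma_{N_i}$ are bounded, because $\Sigma_{k+1}/\Sigma_k\le1+1/|\rho|$.

For $k=N_i$, define
$$\Phi_k(t)=\eta_k^{-1}\phi(t/\eta_k),\qquad \Omega_k(t)=\eta_k^{n-1}\Omega(t/\eta_k),\qquad r_k=\tfrac12(1+\epsilon)\,\mathcal C_{n,m}\,\eta_k^n,$$
and scale $\Omega'_k,\Omega''_k$ like $\Omega_k$. For $N_i<k<N_{i+1}$, interpolate all these quantities affinely in $\Sigma_k$. For $k<N_1$, put $\Phi_k=0$.

For $k\ge N_1$, the kernels are supported in $[-c\eta_k,c\eta_k]$, the sequence $r_k$ decreases, and
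$$1-\Phi_k=D^n\Omega_k,\qquad \|\Omega'_k\|_1\le r_k,\qquad \|D^\ell\Omega''_k\|_1\le\epsilon\bar F\Sigma_k/R_+.\tag{23}$$

Since $\Sigma_k-\Sigma_{k-1}=|\rho|^{-k}$, for $N_i<k\le N_{i+1}$ we also have
$$|\rho|^k\|D^m(\Phi_k-\Phi_{k-1})\|_1\le(1+2\epsilon)\frac{F_1}{R_+}\cdot\frac{\Sigma_{N_{i+1}}+\Sigma_{N_i}}{\Sigma_{N_{i+1}}-\Sigma_{N_i}}\le\frac{\bar F}{R_+}.\tag{24}$$
With $D^j$, $j<m$, in place of $D^m$, the left side of (24) is at most $c\eta_k$.

### 4.3 Control law

Define $H=\sum_{k\ge0}Z^k(1-\Phi_k)$ and $Q=\Delta EH-1$. By (13),
$$Q=-\sum_{k\ge1}Z^k(\Phi_k-\Phi_{k-1})+H\,\Xi.\tag{25}$$
Let $\mu\in C^\ell$ be a margin signal that vanishes for $t\le\tau_2$. The regulator is
$$bF(t)=\big[\big(Q(1-\Pi)-\Pi\big)\nu+\Delta\mu\big](t+\tau_2),\qquad \nu=\Delta(\chi e)-bF(\cdot-\tau_2).\tag{26}$$

The kernels $Q$ and $\Pi$ are supported in $[\tau_2+\tau_1/3,\infty)$. So the feedback term uses $e$ and $F$ only up to time $t-\tau_1/3$. Apart from the start-up factor $\chi$, this term is linear and time invariant. Since $\nu$ does not depend on $F$, (26) determines $F$ uniquely.

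Substituting (26) into (11) gives $\Delta(\chi e)=(1+Q)\iota+\Delta\mu$. As $\Delta$ is invertible,
$$\chi e=H\omega+\mu.\tag{27}$$

### 4.4 Result of the error-feedback safe control

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\bar F,t_a>0$ be arbitrary. The regulator (26) can be tuned to have the following properties.*

*1) If $|\rho|<1$, then, with $\mu$ fixed in advance, it is admissible with reserve $\bar F$, and for all data in $\mathcal D$,*
$$0\le h(t)\le c\,|\rho|^{(1+n/m)t/\tau},\qquad t\ge\tau_2+t_a.$$

*2) If $|\rho|=1$ and $m=1$, then, with $\mu$ fixed in advance, it is admissible with reserve $\bar F+c_0$, where $c_0$ depends only on the plant, the signal model and $\mathcal D$. For all data in $\mathcal D$,*
$$0\le h(t)\le c\,(1+t)^{-n},\qquad t\ge\tau_2+t_a.$$

*3) If $|\rho|<1$ and $\varepsilon>0$, then, with $\mu$ updated once from the error measured on $[0,4\tau]$, it has the properties in 1) and satisfies*
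$$\liminf_{N\to\infty}\ \bar h_N/h_N^*(R_+)\le1+\varepsilon.$$
*In particular, if $J_1=J_2=0$ on $\mathcal B$, the constant in part 1) of Theorem 1 cannot be increased.*

*Proof.* All estimates are uniform over $\mathcal D$.

**Step 1: thrust.** By (25) and (14),
$$\begin{aligned}Q\iota={}&-b\sum_k\rho^kT^kD^m(\Phi_k-\Phi_{k-1})\,\xi\\&-\sum_k\sum_{j<m}\rho^kT^kD^j(\Phi_k-\Phi_{k-1})\,\iota_{j,k}+H\,\Xi\iota.\end{aligned}$$
Each term is locally bounded. By (24) and $|\xi|\le R_+\psi$, the first term is, for large $t$, at most
$$b\bar F\sum_k\ \sup_{|s|\le c\eta_k}\psi(t-k\tau-s)=b\bar F+o(1)$$
in absolute value.

The $k$-th summand of the second term is $O(\gamma_k\eta_k)$. So this term tends to zero, by (15) if $|\rho|<1$ and directly if $|\rho|=1$.

The third term tends to zero if $|\rho|<1$. If $|\rho|=1$, it is bounded by a constant $bc_0$ independent of $\bar F$, because $\|\Phi_k\|_1\le\|\phi\|_1$.

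For $t\ge4\tau$, (26) reads $b(F-F_*)(t-\tau_2)=Q\iota(t)+\Delta\mu(t)$. Thus $F$ is bounded and has the stated reserve whenever $\Delta\mu\to0$.

**Step 2: parts 1) and 2).** By (14) and (23),
$$H\omega=\sum_{k<N_1}Z^k\omega+\sum_{k\ge N_1}\rho^kT^k\,\Omega_k(b\xi+L_k).\tag{28}$$
The first sum has compact support, and $\|\Omega_k\xi\|_\infty\le c\eta_k^n$. Since $\int\Omega_k=0$, we also have $\|\Omega_kL_k\|_\infty\le c\gamma_k\eta_k^{n+1}$.

Summing as in (15) gives $|H\omega|\le c_1\mathcal E$ for a constant $c_1$, where
$$\mathcal E(t)=|\rho|^{(1+n/m)t/\tau}\ \text{ if }|\rho|<1,\qquad \mathcal E(t)=(1+t)^{-n}\ \text{ if }|\rho|=1.$$
Let $\chi_a$ rise smoothly from $0$ for $t\le\tau_2$ to $1$ for $t\ge\tau_2+t_a$, and choose
$$\mu=\chi_a\,(\zeta+c_1\mathcal E).$$
Then $\Delta\mu\to0$, and (27) gives $0\le h\le2c_1\mathcal E$ for $t\ge\tau_2+t_a$.

By (14), (15) and $\|\Phi_k\|_1\le\|\phi\|_1$, the function $H\omega$ is bounded in $W^{n,\infty}$. Lemma 1b then bounds the states.

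**Step 3: part 3).** At time $4\tau$ the regulator knows $\iota$, hence also $D^n\omega=b\xi+L_0$. Let $c_L$ bound the Lipschitz constant of $L_0$ over $\mathcal D$. The regulator computes
$$\tilde L(t)=\operatorname*{ess\,sup}_{s}\big\{D^n\omega(s)-bR_+\psi(s)-c_L|t-s|\big\},\qquad \tilde\xi=(D^n\omega-\tilde L)/b.$$
The function $\tilde L$ is $c_L$-Lipschitz, and almost everywhere
$$D^n\omega-bR_+\psi\le\tilde L\le L_0\le D^n\omega+bR_+\psi.$$
Hence $|\tilde\xi|\le R_+\psi$, and $\tilde\xi-\xi$ is uniformly Lipschitz with compact support. We may therefore replace $\xi$ by $\tilde\xi$ in (28) and keep the bounds on $L_k$.

Define
$$\mu_1=b\sum_{k\ge N_1}\rho^kT^k\,\Omega''_k\,\tilde\xi.$$
It vanishes before time $5\tau$, so it can be used causally in (26). Its derivatives of order below $\ell$ tend to zero. By (23) and $|\rho|^k\Sigma_k\le1/(1-|\rho|)$,
$$\limsup_{t\to\infty}|\Delta\mu_1(t)|\le\frac{2\epsilon\,b\bar F}{1-|\rho|}.$$

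Adding $\mu_1$ to (28) replaces $\Omega_k\tilde\xi$ by $\Omega'_k\tilde\xi$. By (23), (15) and the smoothness of $\psi$,
$$|H\omega+\mu_1|\le\mu_2:=bR_+\sum_{k\ge N_1}|\rho|^kr_k\,T^k\psi+c\,\mathcal E(t)\,|\rho|^{t/(2m\tau)}.$$
The function $\mu_2$ does not depend on the datum. It is $O(\mathcal E)$, and its derivatives tend to zero.

Choose $\mu=\mu_1+\chi_a(\zeta+\mu_2)$. Then $0\le h\le2\mu_2$ for $t\ge\tau_2+t_a$, and the regulator is admissible with reserve $\bar F\big(1+2\epsilon/(1-|\rho|)\big)$.

For $t\ge\tau_2+N\tau$, only the terms with $k\ge N$ contribute to the sum in $\mu_2$. Therefore, along $N=N_i$,
$$\bar h_N\le(2+o(1))\,bR_+|\rho|^Nr_N=(1+\epsilon+o(1))\,(\bar F/F_1)^{n/m}\,h_N^*(R_+).$$
Run the design with $\bar F\big/\big(1+2\epsilon/(1-|\rho|)\big)$ in place of $\bar F$, and take $\epsilon$ small. This proves 3). ∎

**Remark 2.** In parts 1) and 2), take $t_a\le1$ and enlarge $c_1$ so that $\mu\ge0$ on $[\tau_2,\tau_2+1]$. By (27), $h(t)\ge h(\tau_2)-c_2(t-\tau_2)$ there, with $c_2$ independent of $t_a$. So an output that is safe on $[0,\tau_2]$ and has $h(\tau_2)\ge c_2t_a$ stays safe at all times.

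**Remark 3.** The reserve is an asymptotic bound, and the initial thrust may be larger. The whole closed loop scales with $\mathcal D$ and $\zeta$. Hence any hard limit $|F(t)|\le F_{\max}$, $t\geq0$, is met with the same decay order once $\mathcal D$ and $\zeta$ are scaled down enough.

## 5 Application in UAV Safe Delivery

### 5.1 Model

We add a vehicle of mass $M_1>0$ to the unit-length cable model of [10]:
$$\varrho u_{tt}=T_0u_{xx}-d_cu_t,\qquad u(0,t)=y_1(t),$$
$$M_0\ddot y_1=-d_0\dot y_1+T_0u_x(0,t),\qquad M_1u_{tt}(1,t)=U_a-T_0u_x(1,t).$$
The wind terms, generated by $v$, are omitted from the display. Let $q_1=q_2=\sqrt{T_0/\varrho}$ and $a=-d_c/(2\varrho)$, and put
$$z=e^{-ax/q_1}(u_t-q_1u_x),\qquad w=e^{ax/q_1}(u_t+q_1u_x),\qquad U=2e^{a/q_1}u_t(1,t).$$
With $Y=(y_1,\dot y_1)^\top$, this gives (1)–(4) with
$$n=2,\quad m=1,\quad p=-1,\quad C=(0,2),\quad G_4=G_5=0,\quad \rho=e^{a\tau}.$$
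The thrust is $F=2e^{a/q_1}U_a/M_1$. The condition $J_1=J_2=0$ says that the vehicle and the payload start at rest.

### 5.2 Achievable clearance

**Damped cable ($d_c>0$).** The optimal clearance has order $\exp(-3d_ct/(2\varrho))$, so its exponent is three times that of the echoes. For a start from rest, the sharp benchmark is
$$h_N^*(R)\sim\frac{bR^3(1-\rho)^2}{3\bar F^2}\,\rho^{3N},\qquad b=\frac{\sqrt{T_0\varrho}}{M_0}.$$

**Lossless cable ($d_c=0$).** No bounded thrust achieves an exponentially decaying clearance. With sufficient reserve, the optimal order is $t^{-2}$.

**The parameters of [10].** These are $\varrho=0.5$, $M_0=15$, $T_0=147$ and $d_c=d_0=-1$, so $\tau^{-1}\ln\rho=1$. The initial state simulated there has $z_0(0)=0$, $w_0(0)=1$ and $\dot y_1(0)=0$. It is therefore mismatched, with $J_0=1$.

A real mode $e^{st}f(x)$ must satisfy
$$(15s^2-s)f(0)^2+M_1s^2f(1)^2+\int_0^1\Big(147f'^2+\big(\tfrac12s^2-s\big)f^2\Big)dx=0.$$
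We have $\frac12s^2-s\ge-\frac12$ and $\int f^2\le2f(0)^2+2\int f'^2$. For $s\ge1$, the left side is thus at least $13f(0)^2+146\int f'^2$, which forces $f=0$.

By part 4) of Theorem 1, $\liminf_{t\to\infty}h(t)=-\infty$ for every $M_1>0$ and every bounded thrust. This does not contradict the theorems of [10], which concern $M_1=0$. It shows that neglecting the vehicle's mass is essential to that example.

## 6 Conclusion

With actuator dynamics and bounded thrust, the best safety margin is governed by the reflection product and the two orders. It decays like $|\rho|^{(1+n/m)N}$ for $|\rho|<1$, and like $N^{-n}$ for $|\rho|=1$, $m=1$ and sufficient reserve. For $|\rho|>1$, mismatched data cannot be regulated.

The case $|\rho|=1$, $m\ge2$ is not treated. The sharp constant is established only for $|\rho|<1$ and $J_1=J_2=0$, and it is approached along a sequence of round trips. The regulator has infinite memory, differentiates the error up to order $n$, and uses the exact model. Its robustness to noise and model error remains to be studied.

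## Appendix: Proof of Lemma 1

**a)** Subtract the steady-state solution, so that $v=0$, $y_1=e$, and the input is $F-F_*$. By the rows of (1), $y_i$ is a monic differential polynomial of degree $i-1$ in $e$. Likewise, $bw(0,\cdot)$ and $bz(0,\cdot)$ are differential polynomials of degree $n$ in $e$, with leading coefficients $1$ and $p$.

Solving (2) in the direction of $x$ gives, for $t>\tau_1x$,
$$\binom zw(x,t)=\binom{z(0,t-\tau_1x)}{w(0,t+\tau_2x)}+\int_{-\tau_1x}^{\tau_2x}\mathcal K(x,s)\binom zw(0,t+s)\,ds.\tag{A.1}$$
Substitution shows that (A.1) holds when the rows of $\mathcal K$ solve
$$(\partial_x-\tau_1\partial_s)\mathcal K_1=\tau_1d_1\mathcal K_2,\qquad \mathcal K_1(x,\tau_2x)=(0,\ \tau_1d_1/\tau),$$
$$(\partial_x+\tau_2\partial_s)\mathcal K_2=-\tau_2d_2\mathcal K_1,\qquad \mathcal K_2(x,-\tau_1x)=(-\tau_2d_2/\tau,\ 0).$$
This is a Goursat problem with smooth coefficients and data. Successive approximations give a smooth solution.

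Insert (A.1) at $x=1$ into $U=w(1,\cdot)-qz(1,\cdot)$, and then into (4). Integrating by parts removes all derivatives of $e$ from the integrals and produces boundary terms of order below $\ell$. The terms of order $\ell$ in $b(F-F_*)(t)$ are
$$D^\ell e(t+\tau_2)-\rho D^\ell e(t-\tau_1).$$
A shift by $\tau_2$ gives (10).

For the zero datum, the solution extends by zero to negative times, so (10) holds on $\mathbb R$. Finite propagation speed gives $e=0$ up to time $\tau_2$.

**b)** The derivatives of $e$ up to order $n$ are linear in $Y$, $v$ and $w(0,\cdot)$, so bounded states give a bound on $e$ in $W^{n,\infty}$. Conversely, such a bound controls $Y$ and, through (A.1), also $z$, $w$ and $U$ for $t>\tau_1$. Equation (4) and interpolation on unit intervals then bound $X$. On $[0,\tau_1]$ the bounds follow from well-posedness.

**c)** In the original variables, $D^ne-bw(0,\cdot)$ is linear in $(Y,v)$, hence Lipschitz. Along characteristics,
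$$w(0,t)=w_0(q_2t)\mathbf 1_{t<\tau_2}+w(1,t-\tau_2)\mathbf 1_{t>\tau_2}+\mathcal I_w(t),$$
$$z(1,t)=z_0(1-q_1t)\mathbf 1_{t<\tau_1}+z(0,t-\tau_1)\mathbf 1_{t>\tau_1}+\mathcal I_z(t),$$
where
$$\mathcal I_w(t)=\int_0^{\min(t,\tau_2)}(d_2z+G_3v)(q_2s,t-s)\,ds$$
and $\mathcal I_z$ is analogous.

By (2), the function $\tilde z(s,t)=z(q_2s,t-s)$ has $(q_1+q_2)\partial_t\tilde z+q_1\partial_s\tilde z$ locally bounded. An integration by parts in $s$ therefore shows that $\mathcal I_w$ is Lipschitz on bounded intervals. The same holds for $\mathcal I_z$, and both vanish at $0$.

Using (3), we obtain on $(0,\tau+\tau_2)$
$$\begin{aligned}w(0,t)-\xi_0(t)=\mathcal I_w(t)&+\mathbf 1_{t>\tau_2}\,\big[q\mathcal I_z+U+G_5v-J_1\big](t-\tau_2)\\&+\mathbf 1_{t>\tau}\,\big[\rho\mathcal I_w+q(CY+G_4v)-J_2\big](t-\tau).\end{aligned}$$
Each bracket is Lipschitz and vanishes at $0$. So the right side is Lipschitz, with bounds uniform over $\mathcal D$. ∎
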